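# A Short Proof of the Data-Space and Parameter-Space Wasserstein-2 Equivalence for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Mehrotra showed that optimal transport over Gaussian-mixture couplings has the same value as a transport problem over the means and covariances of the components. We give a short proof of this theorem and of its compact-support version, including the existence of optimal solutions. Both follow from one elementary trace estimate. The proof uses no optimal Gaussian coupling, measurable selection, duality, or transfer of moments between parameter spaces. It also shows that, for unrestricted parameters and finite second moments, the common value is the ordinary squared Wasserstein-2 distance.

**Key words:** Gaussian mixture model, Wasserstein metric, Bures–Wasserstein distance, mixing law.

## 1. Introduction

We consider the quadratic transport problem between probability measures $\mu_1,\mu_2$ on $\mathbb R^n$:

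$$
W_2^2(\mu_1,\mu_2):=\inf_{\nu\in\Pi(\mu_1,\mu_2)}\mathcal I(\nu),\qquad \mathcal I(\nu):=\int\|y_1-y_2\|^2\,d\nu(y_1,y_2), \tag{1}
$$

where $\Pi(\mu_1,\mu_2)$ is the set of couplings. For Gaussian mixtures this problem has two natural variants. The *data-space* variant requires $\nu$ to be a Gaussian mixture too. The *parameter-space* variant moves mass between component parameters $s_i=(m_i,Q_i)$ at the Bures–Wasserstein cost

$$
d^2_{\rm BW}(s_1,s_2):=\|m_1-m_2\|^2+\operatorname{tr}Q_1+\operatorname{tr}Q_2-2\operatorname{tr}\big[(Q_1^{1/2}Q_2Q_1^{1/2})^{1/2}\big]. \tag{2}
$$

The main result of Dey and Mehrotra [8, Theorems 2 and 3] is that the two variants agree for continuous mixing laws. It underlies their ambiguity set for chance-constrained optimization. The present paper concerns this equivalence, and does not revisit their duality or algorithmic results.

### 1.1. Contributions

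**1.1.1. A simpler proof.** The argument in [8] builds two maps between parameter spaces, one from the optimal Gaussian coupling and one from marginal extraction. It then checks measurability, moments, feasibility and cost for each. We replace this construction with three observations.

- A joint Gaussian with nonsingular marginals is described by $(s_1,s_2,K)$, where $K$ lies in a *fixed* ball of matrices. The marginal constraints do not involve $K$, so it can be minimized out pointwise.
- The minimization need not be exact. One continuous formula for $K$ is uniformly near-optimal, even for singular covariances.
- For unrestricted parameters, the substitution $y\mapsto(y,0)$ turns a data-space coupling into a parameter-space coupling of the same cost.

**1.1.2. Consequences.** The proof identifies the unrestricted value as (1). It also avoids two steps of [8] that do not hold in the generality in which they are used there (Appendix B).

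### 1.2. Organization

Section 2 reviews related work. Section 3 introduces the coordinates and proves the trace estimate. Section 4 states and proves the two theorems. The appendices are not needed for these proofs.

### 1.3. Notations and Basic Definitions

We write $\mathcal P$ for Borel probability measures and $\mathcal P_2$ for those with finite second moment. The positive semidefinite and positive definite cones are $\mathbb S^d_+$ and $\mathbb S^d_{++}$. Set

$$
\mathcal S_{\rm full}:=\mathbb R^n\times\mathbb S^n_+,\qquad \mathbb K:=\{K\in\mathbb R^{n\times n}:\|K\|_{\rm op}\le1\},\qquad \inf\emptyset:=+\infty .
$$

The Gaussian $\mathcal N(m,Q)$ is the law of $m+Q^{1/2}\xi$, with $\xi$ standard normal. Recall that $Q\mapsto Q^{1/2}$ is continuous on $\mathbb S^d_+$. If $(m,Q)\sim\eta$ is independent of $\xi$, the law of $m+Q^{1/2}\xi$ is the *Gaussian mixture* $\mu=\int\mathcal N(s)\,d\eta(s)$, and $\eta$ is a *mixing law* for $\mu$. Tonelli's theorem gives $\int f\,d\mu=\iint f\,d\mathcal N(s)\,d\eta(s)$ for Borel $f\ge0$. In particular,

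$$
\int\|y\|^2\,d\mu=\int\big(\|m\|^2+\operatorname{tr}Q\big)\,d\eta. \tag{3}
$$

Let $\mathbb{GM}_d$ be the set of Gaussian mixtures on $\mathbb R^d$ for which (3) is finite.

Singular covariances are allowed, as they are in Section 3 and Appendices A–B of [8]. The notation list of [8] instead calls $\mathbb S^n_+$ positive definite. Appendix A proves the equivalence under that reading as well.

## 2. Literature Review

Our argument draws on two lines of work.

### 2.1. Optimal Transport between Mixtures

Chen, Georgiou and Tannenbaum [4] studied the parameter-space problem for finite mixtures. Delon and Desolneux [7, Proposition 4] proved that it equals the problem over finite-mixture couplings; see [10] for other component families. They mix optimal component couplings for one inequality and compare costs componentwise for the other. Dey and Mehrotra [8] carry this scheme over to continuous mixing laws. These two proofs are the closest to ours, and we retain from them the idea of working component by component.

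The upper bound obtained by mixing couplings is a form of convexity of the optimal cost [15, Theorem 4.8]. For general continuous mixtures, one commonly selects optimal component couplings measurably, as in [6]. We use neither the convexity theorem nor a selection theorem.

It is known that every measure is a mixture of zero-covariance Gaussians [5, Section 5.6], [13, Remark 2.3]. This fact appears in [8, Appendix B.2], but only to show that a feasible set is nonempty.

### 2.2. Optimal Transport between Gaussians

The interpretation of (2) as a transport cost, and the trace maximization behind it, are classical [9, 11, 14]. So is the description of cross-covariances by contractions [1], [2, Proposition 1.3.2], which [8, Appendix B.3] uses for a norm bound. The exact maximizer comes from a polar decomposition [3, Theorem 1]. Our matrix $K_\varepsilon$ is a damped version of it, and related shrinkage occurs in entropic Gaussian transport [12, 16]. What we need from this literature is proved below.

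## 3. Gaussian Couplings in Correlation Coordinates

### 3.1. Couplings of Two Gaussian Distributions

For $s_1,s_2\in\mathcal S_{\rm full}$ and $K\in\mathbb R^{n\times n}$, put $D:=\operatorname{diag}(Q_1^{1/2},Q_2^{1/2})$ and

$$
C:=D\begin{pmatrix}I&K\\K^\top&I\end{pmatrix}D=\begin{pmatrix}Q_1&Q_1^{1/2}KQ_2^{1/2}\\ Q_2^{1/2}K^\top Q_1^{1/2}&Q_2\end{pmatrix}. \tag{4}
$$

The middle factor has eigenvalues $1\pm\sigma_j$, where the $\sigma_j$ are the singular values of $K$. It is therefore positive semidefinite exactly when $K\in\mathbb K$. For such $K$, the Gaussian $\mathcal G(s_1,s_2,K):=\mathcal N((m_1,m_2),C)$ couples $\mathcal N(s_1)$ and $\mathcal N(s_2)$, with cost

$$
c(s_1,s_2,K):=\mathcal I\big(\mathcal G(s_1,s_2,K)\big)=\|m_1-m_2\|^2+\operatorname{tr}Q_1+\operatorname{tr}Q_2-2\operatorname{tr}(Q_1^{1/2}KQ_2^{1/2}).
$$

Conversely, let $C\succeq0$ have positive definite diagonal blocks $Q_1,Q_2$ and upper right block $\Sigma$. Then (4) holds with

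$$
K=Q_1^{-1/2}\,\Sigma\, Q_2^{-1/2}, \tag{5}
$$

and $K\in\mathbb K$ because $D^{-1}CD^{-1}\succeq0$.

**Lemma 1 (Trace estimate).**

1. *For all $s_1,s_2\in\mathcal S_{\rm full}$ and $K\in\mathbb K$, we have $c(s_1,s_2,K)\ge d^2_{\rm BW}(s_1,s_2)$.*
2. *For each $\varepsilon>0$ there is a continuous map $K_\varepsilon:\mathcal S_{\rm full}\times\mathcal S_{\rm full}\to\mathbb K$ such that, for all $s_1,s_2$,*
$$
\|K_\varepsilon(s_1,s_2)\|_{\rm op}<1,\qquad c\big(s_1,s_2,K_\varepsilon(s_1,s_2)\big)\le d^2_{\rm BW}(s_1,s_2)+2n\varepsilon .
$$

*Proof.* Let $M:=Q_2^{1/2}Q_1^{1/2}$ and $R:=(M^\top M)^{1/2}$, so that

$$
c-d^2_{\rm BW}=2\big(\operatorname{tr}R-\operatorname{tr}(KM)\big).
$$

Take an orthonormal basis with $Re_j=r_je_j$. Then $\|Me_j\|=r_j$, so $\operatorname{tr}(KM)=\sum_je_j^\top KMe_j\le\sum_jr_j=\operatorname{tr}R$. This proves part 1.

For part 2, set

$$
K_\varepsilon:=(R+\varepsilon I)^{-1}M^\top,
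$$

which is continuous in $(s_1,s_2)$. The eigenvalues of $K_\varepsilon K_\varepsilon^\top$ are $r_j^2/(r_j+\varepsilon)^2<1$, and

$$
\operatorname{tr}R-\operatorname{tr}(K_\varepsilon M)=\sum_j\Big(r_j-\frac{r_j^2}{r_j+\varepsilon}\Big)=\sum_j\frac{\varepsilon r_j}{r_j+\varepsilon}\le n\varepsilon.\qquad\square
$$

Since $c\ge0$, part 2 also shows that $d^2_{\rm BW}\ge0$.

### 3.2. Couplings of Gaussian Mixtures

For $\lambda\in\mathcal P(\mathcal S_{\rm full}\times\mathcal S_{\rm full}\times\mathbb K)$, let $\nu_\lambda:=\int\mathcal G(s_1,s_2,K)\,d\lambda$. By Tonelli's theorem, its marginals and its cost are

$$
\nu_\lambda^{(i)}=\int\mathcal N(s_i)\,d\lambda\quad(i=1,2),\qquad \mathcal I(\nu_\lambda)=\int c\,d\lambda. \tag{6}
$$

For $\pi\in\mathcal P(\mathcal S_{\rm full}\times\mathcal S_{\rm full})$, write $\mathcal J(\pi):=\int d^2_{\rm BW}\,d\pi$, and let $\pi_\varepsilon$ be the law of $(s_1,s_2,K_\varepsilon(s_1,s_2))$ under $\pi$. Call $\pi$ *admissible* if its two marginals are mixing laws for $\mu_1$ and $\mu_2$, respectively. For admissible $\pi$, identity (6) and part 2 of Lemma 1 give

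$$
\nu_{\pi_\varepsilon}\in\Pi(\mu_1,\mu_2),\qquad \mathcal I(\nu_{\pi_\varepsilon})\le\mathcal J(\pi)+2n\varepsilon. \tag{7}
$$

## 4. Equivalence of Data-Space and Parameter-Space Transport

### 4.1. Unrestricted Parameter Support

Following [8], let $\Gamma$ be the set of admissible $\pi$ with finite second moment, meaning that $\int\sum_{i=1}^2(\|m_i\|^2+\|Q_i\|_F^2)\,d\pi<\infty$. Define

$$
W_2^{\rm mix}:=\inf_{\nu\in\Pi(\mu_1,\mu_2)\cap\mathbb{GM}_{2n}}\mathcal I(\nu),\qquad W_2^{\rm prm}:=\inf_{\pi\in\Gamma}\mathcal J(\pi).
$$

As in [8], no square roots are taken. The first assertion below is [8, Theorem 2].

**Theorem 1.** *For all $\mu_1,\mu_2\in\mathcal P(\mathbb R^n)$, we have $W_2^{\rm mix}=W_2^{\rm prm}$. The common value is $W_2^2(\mu_1,\mu_2)$ if $\mu_1,\mu_2\in\mathcal P_2(\mathbb R^n)$, and is $+\infty$ otherwise.*

*Proof.* If either feasible set is nonempty, then $\mu_1,\mu_2\in\mathcal P_2$, by (3) and the bound $\operatorname{tr}Q\le n+\|Q\|_F^2$. We may therefore assume that $\mu_1,\mu_2\in\mathcal P_2$.

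Let $\nu\in\Pi(\mu_1,\mu_2)$. It has finite second moment and equals $\int\mathcal N(y,0)\,d\nu(y)$, so it lies in $\mathbb{GM}_{2n}$. Hence $W_2^{\rm mix}=W_2^2$.

The image $\pi$ of $\nu$ under $(y_1,y_2)\mapsto((y_1,0),(y_2,0))$ lies in $\Gamma$, and $\mathcal J(\pi)=\mathcal I(\nu)$ by (2). Hence $W_2^{\rm prm}\le W_2^2$.

Finally, (7) gives $W_2^2\le\mathcal J(\pi)+2n\varepsilon$ for every $\pi\in\Gamma$ and $\varepsilon>0$. Hence $W_2^2\le W_2^{\rm prm}$. $\square$

**Remark 1.** The infimum in (1) is always attained [15, Theorem 4.1]. When $\mu_1,\mu_2\in\mathcal P_2$, the proof turns any minimizer into a minimizer of each of the two problems. This recovers the attainment result of [8, Appendix B.2] for the quadratic cost.

### 4.2. Compact Parameter Support

Let $\mathcal S\subset\mathbb R^n\times\mathbb S^n_{++}$ be nonempty and compact. As in [8, Appendix B.4], let $\mathcal Z_{\mathcal S}$ be the set of parameters in $\mathbb R^{2n}\times\mathbb S^{2n}_+$ whose two marginal parameters lie in $\mathcal S$. Let $\mathbb{GM}^{\mathcal S}_{2n}$ consist of the mixtures with a mixing law on $\mathcal Z_{\mathcal S}$, and let $\Gamma_{\mathcal S}$ consist of the admissible $\pi\in\mathcal P(\mathcal S\times\mathcal S)$. Define

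$$
W_{2,\mathcal S}^{\rm mix}:=\inf_{\nu\in\Pi(\mu_1,\mu_2)\cap\mathbb{GM}^{\mathcal S}_{2n}}\mathcal I(\nu),\qquad W_{2,\mathcal S}^{\rm prm}:=\inf_{\pi\in\Gamma_{\mathcal S}}\mathcal J(\pi).
$$

The next result contains [8, Theorem 3], where $\mathcal S$ is a product set. The condition for feasibility below is the one assumed in [8, Appendix B.4].

**Theorem 2.** *Every $\pi\in\Gamma_{\mathcal S}$ has finite second moment, and $W_{2,\mathcal S}^{\rm mix}=W_{2,\mathcal S}^{\rm prm}$. Each problem is feasible if and only if $\mu_1$ and $\mu_2$ have mixing laws on $\mathcal S$. In that case both infima are attained.*

*Proof.* The moment claim holds because $\mathcal S$ is bounded.

Formulas (4) and (5) are mutually inverse continuous changes of coordinates between $X:=\mathcal S\times\mathcal S\times\mathbb K$ and $\mathcal Z_{\mathcal S}$. Thus $\mathbb{GM}^{\mathcal S}_{2n}=\{\nu_\lambda:\lambda\in\mathcal P(X)\}$. By (6), $\nu_\lambda$ couples $\mu_1$ and $\mu_2$ exactly when the $(s_1,s_2)$-marginal of $\lambda$ lies in $\Gamma_{\mathcal S}$. Writing $\Lambda$ for the set of these $\lambda$, we obtain

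$$
W_{2,\mathcal S}^{\rm mix}=\inf_{\lambda\in\Lambda}\int_Xc\,d\lambda. \tag{8}
$$

This is at least $W_{2,\mathcal S}^{\rm prm}$ because $c\ge d^2_{\rm BW}$. It is at most $W_{2,\mathcal S}^{\rm prm}$ by (7), because $\pi_\varepsilon\in\Lambda$ for every $\pi\in\Gamma_{\mathcal S}$ and $\varepsilon>0$.

If $\mu_1,\mu_2$ have mixing laws $\eta_1,\eta_2$ on $\mathcal S$, then $\eta_1\otimes\eta_2\in\Gamma_{\mathcal S}$ and $\eta_1\otimes\eta_2\otimes\delta_0\in\Lambda$. Conversely, the marginals of any element of $\Gamma_{\mathcal S}$ or $\Lambda$ supply such mixing laws.

For attainment, note that $\mathcal P(X)$ is weakly compact, since $X$ is a compact metric space. Its subset $\Lambda$ is defined by the equations

$$
\int_X\mathbb E_\xi\, f(m_i+Q_i^{1/2}\xi)\,d\lambda=\int f\,d\mu_i\qquad(f\in C_b(\mathbb R^n),\ i=1,2).
$$

The integrands on $X$ are continuous by dominated convergence, so $\Lambda$ is weakly closed. Since $c$ is continuous, (8) has a minimizer $\lambda^*$ whenever $\Lambda\ne\emptyset$. Then $\nu_{\lambda^*}$ is optimal in the data space. The $(s_1,s_2)$-marginal of $\lambda^*$ is optimal in the parameter space, again because $c\ge d^2_{\rm BW}$. $\square$

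## 5. Conclusion

The equivalence between the two transport problems is a partial minimization over the correlation matrix $K$. For unrestricted parameters, point masses reduce both problems to ordinary quadratic transport. For compact support, both reduce to the single linear problem (8) over measures on a compact set, which also yields optimal solutions.

## Appendix A. Equivalence under the Positive Definite Convention

**Proposition 1.** *The identity $W_2^{\rm mix}=W_2^{\rm prm}$ remains true if all covariances in the definitions of $\Gamma$ and $\mathbb{GM}_{2n}$ are required to be positive definite.*

*Proof.* Let $\pi\in\Gamma$. As before, $\mu_1,\mu_2\in\mathcal P_2$, so $\nu_{\pi_\varepsilon}$ has finite second moment. Its component covariances (4) are positive definite because $Q_1,Q_2\succ0$ and $\|K_\varepsilon\|_{\rm op}<1$. Thus (7) gives $W_2^{\rm mix}\le W_2^{\rm prm}$.

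For the converse we use small covariances in place of point masses. Let $\nu$ be feasible, and draw $(m,C)$, with $C\succ0$, from a mixing law for $\nu$. With an independent standard normal $\xi'$, put

$$
t:=\frac1{1+\operatorname{tr}C},\qquad m':=m+\sqrt{1-t}\;C^{1/2}\xi',\qquad C':=tC .
$$

Given $(m,C)$, the vector $m'+(C')^{1/2}\xi$ has law $\mathcal N(m,C)$. Hence the law of $(m',C')$ is another mixing law for $\nu$. It satisfies $C'\succ0$ and $\|C'\|_F\le\operatorname{tr}C'<1$, and $\mathbb E\|m'\|^2<\infty$ by (3).

Express $(m',C')$ in the coordinates $(s_1,s_2,K)$ using (5). By (6) and these bounds, the law $\pi$ of $(s_1,s_2)$ lies in $\Gamma$. Part 1 of Lemma 1 now gives $\mathcal I(\nu)=\mathbb E\,c\ge\mathcal J(\pi)\ge W_2^{\rm prm}$. $\square$

## Appendix B. Two Steps of the Earlier Proof

Both points below concern only the unrestricted case, and Theorem 1 shows that neither affects the truth of [8, Theorem 2].

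**B.1. Singular covariances.** Equation (9) of [8] takes the cross-covariance to be $\Sigma=Q_1^{1/2}(Q_1^{1/2}Q_2Q_1^{1/2})^{1/2}(Q_1^{1/2})^\dagger$, where $\dagger$ is the pseudoinverse. For

$$
Q_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q_2=\begin{pmatrix}1&1\\1&1\end{pmatrix},
$$

this gives $\Sigma=Q_1$. The quadratic form of the resulting joint matrix equals $-1$ at $(1,0,-1,1)$, so that matrix is not a covariance. Lemma 1 holds for all positive semidefinite $Q_1,Q_2$.

**B.2. Moments of the mixing law.** Lemma 2 of [8] applies Proposition 3 of that paper, whose hypothesis includes $\mathbb E\|C\|_F^2<\infty$. The definition of $\mathbb{GM}_{2n}$ controls only $\mathbb E\operatorname{tr}C$. The two conditions differ when $C=\tau I$ with $\tau>0$, $\mathbb E\tau<\infty$ and $\mathbb E\tau^2=\infty$. The parameter-space couplings constructed in Theorem 1 and Proposition 1 have bounded covariances, so the issue does not arise.
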